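# Pessimism without Bridge Functions: The Minimax Rate of Offline Reinforcement Learning in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in partially observable Markov decision processes whose behavior policy reads the latent state. Proximal methods for this problem assume that bridge functions exist. These functions solve ill-posed integral equations, and one kink in a reward can rule them out. We determine what can be learned without them.

Suppose that functions of norm $B$ solve the value bridge equations up to error $e_v(B)$. Suppose also that, for the optimal policy alone, functions of norm $Q$ solve the weight bridge equations up to error $e_w(Q)$. For arbitrary nonincreasing $e_v,e_w$, subject to a normalization, we prove that the minimax suboptimality equals

$$
H\cdot\min\Big\{1,\ \inf_{B,Q}\Big(Q\,e_v(B)+B\,e_w(Q)+BQ\sqrt{\log N/n}\Big)\Big\}
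$$

up to universal constants. Here $H$ is the horizon, $n$ is the number of trajectories, and $N$ is the size of the function classes. A pessimistic algorithm attains this rate without knowing $e_w$. The same expression gives a necessary and sufficient condition for identification.

For approximation orders $\alpha,\beta\in(0,1)$, where order one corresponds to an exact bridge, there is a sharp threshold. The rate is $(\log N/n)^{(\alpha+\beta-1)/2}$ if $\alpha+\beta>1$. If $\alpha+\beta\le1$, no amount of data suffices, although both errors tend to zero.

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from logged trajectories alone. In medicine and in driving, the logs are produced by a person who perceives more than is recorded. The natural model is then a partially observable Markov decision process (POMDP) whose behavior policy reads the latent state. That state influences both the logged action and its consequences, so the data are confounded.

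Lu, Min, Wang and Yang (2022) gave the first guarantee for policy optimization from such data. Their algorithm `P3O` combines pessimism with proximal causal inference and has suboptimality of order $n^{-1/2}$. It assumes that two kinds of bridge functions exist. A *value bridge* is a function of the current observation that stands in for the latent value function. A *weight bridge* is a function of earlier observations that stands in for the latent importance weight.

Existence is fragile, because a noisy sensor smooths and a bridge must undo the smoothing exactly. Under additive Laplace noise, piecewise linear rewards rule out the value bridge, and a piecewise linear behavior policy rules out the weight bridge (Example 4.8). What survives is approximation. The equations can be solved to any accuracy, by functions whose norms diverge as the accuracy improves. We ask:

*If the bridge equations can only be solved approximately, can a good policy still be learned, and how fast?*

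One might expect vanishing errors to suffice, since the bias of a doubly robust formula is a product of the two errors. They do not suffice. We show that each error is necessarily multiplied by the norm of the *other* bridge. The governing quantity is

$$
\Psi(t):=\inf_{B,Q\ge1}\big\{Q\,e_v(B)+B\,e_w(Q)+BQ\,t\big\}, \tag{1}
$$

where $e_v(B)$ and $e_w(Q)$ bound the errors attainable at norms $B$ and $Q$. Our results are as follows.

1. **Minimax rate.** The minimax suboptimality is $H\min\{1,\Psi(\sqrt{\log N/n})\}$ up to universal constants (Corollary 4.4). This is sharp in the horizon, the sample size, the class size and both error profiles simultaneously.
2. **Identification.** The profiles identify the policy value if and only if $\Psi(0)=0$ (Theorem 3.3).
3. **Threshold.** For power-law profiles of orders $\alpha$ and $\beta$, learning is possible exactly when $\alpha+\beta>1$ (Corollary 4.6). Neither bridge needs to exist.
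4. **No double robustness for optimization.** A policy's value is identified when either bridge is exact and the other is approximable, and one need not know which. For policy optimization under partial coverage, one must know which (Proposition 4.5).

### 1.1 Overview of Techniques

**Pessimism across scales.** For each norm budget $B$ we build a confidence region whose width allows for the error $e_v(B)$. Each budget gives a valid lower confidence bound on the value of every policy, so we may take the largest. The weight bridge enters only the analysis. The algorithm therefore attains the infimum in (1), up to a constant, for every comparator at once.

**Hiding one model in the approximation errors of another.** The main work is the lower bound. An observation is a list of weak sensors. Sensor $i$ carries a signal of size $2^{-i}$ about a confounder, so it yields a bridge of norm about $2^i$. Two models disagree on the strength of the confounding, and hence on the best action. The disagreement is visible only in the correlations between a present sensor $i$ and a past sensor $j$.

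One model builds its bridges from the even sensors and the other from the odd ones. In each model, the remaining sensors are driven by nuisance coordinates of the state. For every pair $(i,j)$, one of the three terms in (1) is large. If it is the first or the second, we cancel the discrepancy by leaking a nuisance coordinate into sensor $i$ or sensor $j$, within the permitted error. If it is the third, the discrepancy is too small to detect. These cancellations coexist at all scales with no logarithmic loss.

| | Value bridge | Weight bridge | Task |
|---|---|---|---|
| Bennett and Kallus (2021); Shi et al. (2022) | exact | exact | evaluation |
| Bennett et al. (2023) | exact | exact | one-step evaluation |
| Lu et al. (2022) | exact, all policies | exact, all policies | optimization |
| This paper | approximate, all policies | approximate, one policy | optimization, with matching lower bound |

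*Table 1: Existence assumptions in the closest works.*

### 1.2 Related Works

**Confounded POMDPs.** Off-policy evaluation was studied by Tennenholtz et al. (2020), Bennett and Kallus (2021), Shi et al. (2022) and Kuang et al. (2025). Model-based methods were developed by Hong et al. (2024) and Venkatesh and Malikopoulos (2026). These works assume bridge functions or rank conditions. Lu et al. (2022) allow an approximation error in their function class, but still assume that exact bridges exist for every policy. The lower bounds of Zhang and Jiang (2025) and Jajoo (2026) concern unconfounded logs and arise from history dependence.

**Proximal causal inference and inverse problems.** Bridge methods go back to Miao et al. (2018), with further developments by Deaner (2018), Cui et al. (2020) and Kallus et al. (2021). Severini and Tripathi (2012) showed that, given a primal solution, a dual solution is necessary for root-$n$ estimation. Bennett et al. (2022, 2023) use source conditions that add regularity on top of existence. Our conditions are weaker than existence. A separate approach seeks to recover the latent law itself (Deaner, 2022), and Guo et al. (2025) compare the two approaches. Describing an unsolvable equation by its error at each norm budget is a known device in regularization theory (Hofmann, 2006). To our knowledge, the criterion (1), its lower bound and the resulting threshold are new.

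**Pessimism.** We use the pessimism principle of Jin et al. (2021) and Xie et al. (2021). At a fixed scale, our confidence region adapts the test-function constructions of Jiang and Huang (2020) and Zanette and Wainwright (2022) to the residual of Shi et al. (2022) and Lu et al. (2022). Upper bounds with approximation terms for fixed classes appear in Jiang and Huang (2020) and Kallus et al. (2021).

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $[\infty]=\{1,2,\dots\}$. Logarithms are natural unless a base is shown. The symbol $\asymp$ denotes equality up to universal constants.

### 2.1 Episodic POMDP

The state and observation spaces are standard Borel, and the action space $\mathcal A$ is finite. At step $h\in[H]$, the state emits $O_h\sim\mathbb O_h(\cdot\mid S_h)$. After action $A_h$, the reward $R_h\in[0,1]$ and the next state are drawn from a kernel depending on $(h,S_h,A_h)$. A preliminary observation $O_0$ is independent of the rest of the episode given $S_1$.

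### 2.2 Confounded Dataset

The behavior policy draws $A_h\sim\pi_h^b(\cdot\mid S_h)$, independently of $O_h$ and of the past given $S_h$. We regard it as part of the unknown POMDP. The learner receives $n$ independent copies of $(O_0,(O_h,A_h,R_h)_{h\le H})$, whose distribution we call the *data law*. We write $\mathbb E$ for expectation under the behavior policy and $\widehat{\mathbb E}$ for the empirical average.

### 2.3 Learning Objective

Let $\Gamma_{h-1}$ consist of a fixed number of the most recent pairs $(O_l,A_l)$ with $1\le l<h$. This covers reactive, finite-memory and full-history policies. Put

$$
X_h=(S_h,\Gamma_{h-1}),\qquad W_h=(O_h,\Gamma_{h-1}),\qquad Z_h=(O_0,O_1,A_1,\dots,O_{h-1},A_{h-1}).
$$

A policy draws $A_h\sim\pi_h(\cdot\mid W_h)$ and has value $J(\pi)=\mathbb E_\pi\sum_hR_h$. Given a finite class $\Pi\subseteq\Pi_1\times\dots\times\Pi_H$ with best member $\pi^\star$, the goal is to minimize

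$$
\mathrm{SubOpt}(\widehat\pi)=J(\pi^\star)-J(\widehat\pi).
$$

## 3 Algorithm

### 3.1 Policy Value Identification via Approximate Bridges

For a function $b(a,W_h)$, let $\bar b(a,X_h)$ be its average over $O_h\sim\mathbb O_h(\cdot\mid S_h)$. Define the latent Bellman operator

$$
(\mathcal T_h^\pi u)(a,x)=\mathbb E\Big[\pi_h(a\mid W_h)\Big(R_h+\sum_{a'}u(a',X_{h+1})\Big)\,\Big|\,X_h=x,\ \mathrm{do}(A_h=a)\Big].
$$

Set $v_{H+1}^\pi=0$ and $v_h^\pi=\mathcal T_h^\pi v_{h+1}^\pi$. Then $\sum_av_h^\pi(a,x)$ is the expected reward-to-go from $x$.

**Definition 3.1 (Bridge errors).** The *value error* of $b$ and the *weight error* of $q$ are

$$
\mathrm{err}_h^v(\pi,b)=\mathbb E\sum_a\big|\bar b(a,X_h)-v_h^\pi(a,X_h)\big|,
$$

$$
\mathrm{err}_h^w(\pi,q)=\sup_{|u|\le1}\Big|\mathbb E\big[q(A_h,Z_h)\,u(A_h,X_h)\big]-\mathbb E_\pi\sum_au(a,X_h)\Big|.
$$

A bridge with zero error is *exact*.

Suppose that $\pi^b_h>0$ and that the density ratio $\mu_h$ of $X_h$ under $\pi$ and $\pi^b$ exists. The weight error is then the $L^1$ distance between $\mathbb E[q\mid A_h,X_h]$ and $\mu_h/\pi_h^b$, the two sides of the weight bridge equation of Lu et al. (2022). The definition also makes sense when the ratio does not exist.

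We use two ways of measuring size.

- The *uniform norms* are $\|b\|=\sup_w\sum_a|b(a,w)|$ and $\|q\|=\sup|q|$.
- Given finite classes $\mathbb B_h,\mathbb G_h$ of functions with uniform norm at most one, the *dictionary norm* of $b$ is the least $\sum_k|c_k|$ over representations $b=\sum_kc_kb_k$ with $b_k\in\mathbb B_h$. It is infinite if there is no representation. The norm of $q$ is defined likewise from $\mathbb G_h$.

Dictionary norms dominate uniform norms.

**Definition 3.2 (Profiles).** Let $e_v,e_w:[1,\infty)\to[0,\infty]$ be nonincreasing. A policy $\pi$ *has value profile* $e_v$ if, for every $h$ and $B\ge1$, some $b$ with $\|b\|\le B$ has $\mathrm{err}_h^v(\pi,b)\le e_v(B)$. It *has weight profile* $e_w$ if the analogous statement holds for $q$, $Q$ and $\mathrm{err}^w_h$. The pair is *normalized* if

$$
e_v(B)=\infty\ \text{ for }B<2^8H,\qquad e_w(Q)=\infty\ \text{ for }Q<2^8.
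$$

Normalization is used only in lower bounds. It says that nothing is promised below a constant multiple of the natural scales, which are $H$ for values and $1$ for weights.

**Theorem 3.3 (Identification).** *Use uniform norms.*

*(i) Let POMDPs $M,M'$ have the same data law. If $\pi$ has value profile $e_v$ in $M$ and weight profile $e_w$ in $M'$, then*
$$
|J_M(\pi)-J_{M'}(\pi)|\le3H\,\Psi(0).
$$

*(ii) If $(e_v,e_w)$ is normalized and $\Psi(0)>0$, there are POMDPs $M,M'$ with the same data law, and a policy $\pi$ having both profiles in both, such that*
$$
|J_M(\pi)-J_{M'}(\pi)|\ge2^{-22}H\min\{1,\Psi(0)\}.
$$

*Proof.* See Appendices A.2 and C.4.

### 3.2 Policy Evaluation via Multiscale Confidence Regions

From now on we use dictionary norms unless stated otherwise, with $|\mathbb B_h|,|\mathbb G_h|,|\Pi_h|\le N$. For $\mathbf b=(b_1,\dots,b_H)$ and $b_{H+1}=0$, define the observable residual

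$$
\varsigma_h^\pi(\mathbf b)=b_h(A_h,W_h)-\pi_h(A_h\mid W_h)\Big(R_h+\sum_{a'}b_{h+1}(a',W_{h+1})\Big).
$$

Let $F(\mathbf b)=\mathbb E\sum_ab_1(a,W_1)$, and let $\widehat F$ be its empirical version. For $\delta\in(0,1)$, put

$$
\varepsilon=\sqrt{2\log(8HN^3/\delta)/n}. \tag{2}
$$

The confidence region at scale $B$ is

$$
\mathrm{CR}^\pi(B)=\Big\{\mathbf b:\ \|b_h\|\le B,\ \ \sup_{\|q\|\le1}\big|\widehat{\mathbb E}[q(A_h,Z_h)\,\varsigma_h^\pi(\mathbf b)]\big|\le2e_v(B)+3B\varepsilon\ \text{ for all }h\Big\}. \tag{3}
$$

The pessimistic value is

$$
\widehat J(\pi)=\max\Big\{0,\ \max_B\Big(\inf_{\mathbf b\in\mathrm{CR}^\pi(B)}\widehat F(\mathbf b)-e_v(B)-B\varepsilon\Big)\Big\}. \tag{4}
$$

Here $B$ ranges over the powers of two in $[1,2/\varepsilon]$ for which $e_v(B)<\infty$ and the region is nonempty. Each inner problem is a linear program with $O(HN)$ variables and constraints.

### 3.3 Policy Optimization

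> **Algorithm 1: Scale-adaptive Pessimism with Approximate bridges of all Norms (`SPAN`)**
>
> 1. **Input:** the dataset, the classes $\Pi,\mathbb B_h,\mathbb G_h$, the profile $e_v$, and $\delta$.
> 2. **Policy evaluation:** compute $\widehat J(\pi)$ from (3) and (4) for each $\pi\in\Pi$.
> 3. **Policy optimization:** return $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat J(\pi)$.

## 4 Theoretical Results

**Assumption 4.1 (Approximate bridges and partial coverage).** (a) Every $\pi\in\Pi$ has value profile $e_v$. (b) The policy $\pi^\star$ has weight profile $e_w$.

**Theorem 4.2 (Upper bound).** *Under Assumption 4.1(a), the following holds with probability at least $1-\delta$. For every $\pi\in\Pi$ and every weight profile $e_w$ that $\pi$ has,*

$$
0\le J(\pi)-\widehat J(\pi)\le16H\,\Psi(\varepsilon)\qquad\text{and}\qquad J(\pi)-J(\widehat\pi)\le16H\,\Psi(\varepsilon).
$$

*Proof.* See Appendix A.3.

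Nothing is assumed about the weights of other policies, and no class is required to be closed under a conditional expectation. The theorem does not contain that of Lu et al. (2022). They assume a complete dual class, and in exchange their bound depends on the second moment of the weight bridge instead of its norm. They also state the value equation at the observed level, whereas ours is latent.

Our main result is that no learner can do better, whatever the profiles are.

**Theorem 4.3 (Lower bound).** *Let $(e_v,e_w)$ be normalized and let $(5+\log n)^2\le N\le e^n$. There are classes $\Pi_h,\mathbb B_h,\mathbb G_h$ of size at most $N$, and a finite family of finite POMDPs satisfying Assumption 4.1, such that every learner has*

$$
\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge2^{-26}H\min\Big\{1,\Psi\big(\sqrt{\log N/n}\big)\Big\}
$$

*on some member of the family. The learner may output any history-dependent policy.*

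*Proof.* See Appendices C.1–C.3.

The hard POMDPs have two actions and behavior probabilities in $[3/8,5/8]$, and all policies induce the same state distribution. Coverage in the classical sense is therefore as good as it can be.

Let $\mathfrak R$ be the minimax expected suboptimality under Assumption 4.1, maximized over spaces and over classes of size at most $N$.

**Corollary 4.4 (Minimax rate).** *For normalized profiles and $25nH\le N\le e^n$,*

$$
\mathfrak R\asymp H\min\Big\{1,\Psi\big(\sqrt{\log N/n}\big)\Big\}.
$$

*Proof.* Theorem 4.3 applies because $25n\ge(5+\log n)^2$. For the upper bound take $\delta=1/n$, so that $\varepsilon\le3\sqrt{\log N/n}$. Then use $\Psi(3t)\le3\Psi(t)$, $\Psi(t)\ge t$ and $\mathrm{SubOpt}\le H$. ∎

For example, suppose we are promised only a value error $\epsilon_v$ at norm $B_0\ge2^8H$ and a weight error $\epsilon_w$ at norm $Q_0\ge2^8$. Then

$$
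\mathfrak R\asymp H\min\Big\{1,\ Q_0\epsilon_v+B_0\epsilon_w+B_0Q_0\sqrt{\log N/n}\Big\}.
$$

Setting both errors to zero gives the minimax rate with exact bridges. In general, a weight error is amplified by the norm of the value bridge, which can be far larger than the range $H$ of the values.

`SPAN` adapts to the weight profile but is given the value profile. This asymmetry cannot be removed.

**Proposition 4.5 (No double robustness for optimization).** *With uniform norms, there are POMDPs $M_+,M_-$ with $H=3$, a common class of two policies and the same data law, such that:*

- *in $M_+$, both policies have bounded exact value bridges, and $\pi^\star$ has weight error $O(1/Q)$;*
- *in $M_-$, both policies have value error $O(1/B)$, and $\pi^\star$ has bounded exact weight bridges;*
- *every history-dependent policy has suboptimality at least $2^{-8}$ in one of the two.*

*Proof.* See Appendix C.5.

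Each of these models lies in a class with $\Psi(0)=0$, but the union of the classes cannot be learned even from the data law. By Theorem 3.3(i), this obstruction does not arise when both sets of conditions concern one fixed policy.

### 4.1 Case Study: Power-Law Approximation

For $\alpha,\beta\in(0,1)$, consider the profiles that above the normalization thresholds equal

$$
e_v(B)=B^{-\alpha/(1-\alpha)},\qquad e_w(Q)=Q^{-\beta/(1-\beta)}. \tag{5}
$$

**Corollary 4.6 (Sharp threshold).** *Let $25nH\le N\le e^n$.*

*(i) If $\alpha+\beta>1$ and $\log N/n$ is small enough in terms of $(H,\alpha,\beta)$, then $\mathfrak R\asymp H(\log N/n)^{(\alpha+\beta-1)/2}$.*

*(ii) If $\alpha+\beta\le1$, then $\mathfrak R\asymp H$. With uniform norms, the policy value is not identified.*

The orders have a classical meaning. Take features $\phi_h(a,w)$ and $\nu_h(a,z)$ in separable Hilbert spaces, with $\sum_a\|\phi_h(a,w)\|\le1$ and $\|\nu_h\|\le1$. The *kernel norm* of $\langle\omega,\phi_h\rangle$ or $\langle\omega,\nu_h\rangle$ is the least possible $\|\omega\|$. The maps $b\mapsto\bar b$ and $q\mapsto\mathbb E[q\mid A_h,X_h]$ are compact operators into the $L^2$ spaces underlying Definition 3.1.

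Let $s_k$ and $\varphi_k$ be the nonzero singular values and left singular functions of such an operator. A target satisfies the *Picard condition of order $\alpha$* if it equals $\sum_kc_k\varphi_k$ with $\sum_kc_k^2s_k^{-2\alpha}\le C^2$. Order one is the usual criterion for the existence of an exact bridge (compare Miao et al., 2018).

**Corollary 4.7 (Fractional Picard conditions).** *Suppose that all $v_h^\pi$ satisfy the Picard condition of order $\alpha$, and that the weights $\mu_h/\pi_h^b$ of $\pi^\star$ satisfy it with order $\beta$. If $\alpha+\beta>1$, then `SPAN` with kernel norms and $\varepsilon=(1+\sqrt{2\log(4HN/\delta)})/\sqrt n$ has*

$$
\mathrm{SubOpt}(\widehat\pi)=O\big(H\varepsilon^{\alpha+\beta-1}\big)
$$

*with probability at least $1-\delta$. The constant depends only on $C$ and $|\mathcal A|$.*

**Example 4.8 (A sensor with Laplace noise).** Let states and observations lie on the circle $\mathbb R/2\pi\mathbb Z$, with $S_1$ uniform and

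$$
S_{h+1}=S_h+\vartheta(A_h),\qquad O_h=S_h+\zeta_h,\qquad O_0=S_1+\zeta_0.
$$

The shifts $\vartheta(a)$ are known, and the $\zeta_h$ are independent standard Laplace variables. For each action, let the mean reward and the behavior probability be continuous, piecewise linear and nonconstant in the state, the latter being positive. Let $\Pi$ consist of reactive policies.

Then every policy lacks an integrable weight bridge at step $1$ and an integrable value bridge at step $H$. Nevertheless, with Fourier dictionaries, `SPAN` has suboptimality $O(\varepsilon^{1/3})=\widetilde O(n^{-1/6})$. The constant depends on the POMDP, including its horizon.

Appendix D proves these three statements.

## 5 Proof Sketches

The upper bounds rest on two lemmas. The first says that good approximate value bridges pass every test.

**Lemma 5.1 (Validity).** *If $\mathbf b$ is bounded and $\mathrm{err}_h^v(\pi,b_h)\le e$ for all $h$, then*
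$$
|F(\mathbf b)-J(\pi)|\le e\qquad\text{and}\qquad\big|\mathbb E[q\,\varsigma_h^\pi(\mathbf b)]\big|\le2e\sup|q|\quad\text{for all }h,q.
$$

The second says that any sequence passing the tests evaluates a covered policy accurately.

**Lemma 5.2 (Error decomposition).** *If all $b_h$ have uniform norm at most $B$, where $B\ge1$, then for any bounded $q_1,\dots,q_H$,*
$$
|F(\mathbf b)-J(\pi)|\le\sum_{h=1}^H\Big(\big|\mathbb E[q_h\,\varsigma_h^\pi(\mathbf b)]\big|+3B\,\mathrm{err}_h^w(\pi,q_h)\Big).
$$

All lower bounds come from a one-step construction. Fix $m\in\{2,3,\dots,\infty\}$ and $0<\Delta\le2^{-6}$. For $\sigma\in\{\pm1\}$, put

$$
p_i=2^{-i-5},\qquad U(z)=\sum_{j\in[m]}p_jz_j,\qquad I_\sigma=\{i\in[m]:(-1)^i\ne\sigma\},
$$
$$
\lambda_\sigma=\big(\tfrac1{32}-\sigma\Delta\big)^{1/2},\qquad D=\lambda_+^{-2}-\lambda_-^{-2}.
$$

Then $|U|\le2^{-5}$, $\lambda_\sigma\in[1/8,1/4]$, and $0<D=2\Delta/(\lambda_+^2\lambda_-^2)\le2^{12}\Delta$. Model $\sigma$ will build its bridges from the sensors outside $I_\sigma$.

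**Lemma 5.3 (Two hidden models).** *Let $\mathcal E,\mathcal F\subseteq[m]^2$ be disjoint. For each $\sigma$ there is a law of $(s,z,w,a,R)$, with $z,w\in\{\pm1\}^m$, $a\in\{\pm1\}$ and $R\in\{0,1\}$, as follows. The state $s$ contains a uniform sign $\xi$, and $z$, $w$ and $(a,R)$ are independent given $s$. Writing $\lambda=\lambda_\sigma$:*

*(a) The vector $z$ is uniform, $\mathbb E[\lambda\xi\mid z]=U(z)$, and for some $\rho_\sigma\in(0,1)$,*
$$
\frac1{\Pr(a\mid s)}=\frac{2(1-a\lambda\xi)}{1-\lambda^2},\qquad
\mathbb E[R\mid s,a]=\frac12+\frac{\sigma\Delta a}{2(1-\lambda^2)}+\rho_\sigma\lambda\xi.
$$

*(b) For $i,j\notin I_\sigma$,*
$$
\Big|\mathbb E\Big[\frac{\lambda w_i}{p_i}\,\Big|\,s\Big]-\xi\Big|\le D\!\!\sum_{l\in I_\sigma:\,(i,l)\in\mathcal E}\!\!p_l,\qquad
\Big|\mathbb E\Big[\frac{\lambda z_j}{p_j}\,\Big|\,s\Big]-\xi\Big|\le D\!\!\sum_{l\in I_\sigma:\,(l,j)\in\mathcal F}\!\!p_l.
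$$

*(c) The laws $P_\pm$ of $(z,w,a,R)$ satisfy*
$$
\chi^2(P_+\|P_-)\le2D^2\sum_{(i,j)\notin\mathcal E\cup\mathcal F}p_i^2p_j^2.
$$

Thus each pair $(i,j)$ can be paid for by value error, by weight error or by statistical distance. We assign it to a large term of (1) at $(B,Q)\approx(2^i,2^j)$. Monotonicity of the profiles makes all three resulting sums geometric. Independent copies across steps and contexts then supply the factors $H$ and $\log N$.

## 6 Conclusion

Exact bridge functions are not necessary for offline RL in confounded POMDPs, and approximability alone is not sufficient. The quantity $\Psi$ gives both the boundary of identification and the minimax rate within it.

The result is a worst-case statement over models and classes with given profiles, so particular sensor families may be easier. `SPAN` enumerates $\Pi$, and we make no claim of computational efficiency for that step. It remains open to determine how the profiles grow with the horizon when only one-step conditions are imposed on the dynamics.

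## A Proofs of the Upper Bounds

### A.1 Proof of Lemmas 5.1 and 5.2

Put $u_h=\bar b_h-\mathcal T_h^\pi\bar b_{h+1}$. Under the behavior policy, given $(Z_h,X_h,A_h)$, the observation $O_h$ has law $\mathbb O_h(\cdot\mid S_h)$. Independently of it, $(R_h,S_{h+1})$ follows the kernel at $(S_h,A_h)$. This is also their joint law under $\mathrm{do}(A_h=a)$. Averaging first over $O_{h+1}$ therefore gives

$$
\mathbb E[\varsigma_h^\pi(\mathbf b)\mid Z_h,X_h,A_h]=u_h(A_h,X_h). \tag{6}
$$

*Lemma 5.1.* The first claim follows from $J(\pi)=\mathbb E\sum_av_1^\pi(a,X_1)$. For the second, subtract $v_h^\pi=\mathcal T_h^\pi v_{h+1}^\pi$ to obtain

$$
u_h(A_h,X_h)=(\bar b_h-v_h^\pi)(A_h,X_h)-\mathbb E\Big[\pi_h(A_h\mid W_h)\sum_{a'}(\bar b_{h+1}-v_{h+1}^\pi)(a',X_{h+1})\,\Big|\,X_h,A_h\Big].
$$

Hence $\mathbb E|u_h(A_h,X_h)|\le2e$, and (6) finishes the proof.

*Lemma 5.2.* By the definition of $\mathcal T_h^\pi$,

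$$
\mathbb E_\pi\sum_a(\mathcal T_h^\pi\bar b_{h+1})(a,X_h)=\mathbb E_\pi\Big[R_h+\sum_{a'}\bar b_{h+1}(a',X_{h+1})\Big].
$$

Telescoping gives $F(\mathbf b)-J(\pi)=\sum_h\mathbb E_\pi\sum_au_h(a,X_h)$. Since $|u_h|\le2B+1\le3B$, the $h$-th term differs from $\mathbb E[q_hu_h]$ by at most $3B\,\mathrm{err}_h^w(\pi,q_h)$. By (6), $\mathbb E[q_hu_h]=\mathbb E[q_h\varsigma_h^\pi(\mathbf b)]$. ∎

### A.2 Proof of Theorem 3.3(i)

Fix $B,Q\ge1$. Take $\mathbf b$ from the value profile in $M$, and take $q_h$ from the weight profile in $M'$. The quantities $F(\mathbf b)$ and $\mathbb E[q_h\varsigma_h^\pi(\mathbf b)]$ depend only on the data law. Applying Lemma 5.1 in $M$ and Lemma 5.2 in $M'$ gives

$$
|J_M(\pi)-J_{M'}(\pi)|\le e_v(B)+H\big(2Qe_v(B)+3Be_w(Q)\big)\le3H\big(Qe_v(B)+Be_w(Q)\big).
$$

Take the infimum over $B,Q$. ∎

### A.3 Proof of Theorem 4.2

**Concentration.** For dictionary elements $q,b,b'$ and $\pi_h\in\Pi_h$, consider the variables

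$$
q\,b(A_h,W_h),\qquad q\,\pi_h(A_h\mid W_h)R_h,\qquad q\,\pi_h(A_h\mid W_h)\sum_{a'}b'(a',W_{h+1}),\qquad\sum_ab(a,W_1).
$$

There are at most $4HN^3$ of them, and all lie in $[-1,1]$. By Hoeffding's inequality and (2), with probability at least $1-\delta$ all their empirical means are within $\varepsilon$ of their expectations. By bilinearity, for all $B\ge1$, all $\mathbf b$ with $\max_h\|b_h\|\le B$, and all $q,\pi,h$,

$$
\big|(\widehat{\mathbb E}-\mathbb E)[q\,\varsigma_h^\pi(\mathbf b)]\big|\le3B\varepsilon\|q\|,\qquad|\widehat F(\mathbf b)-F(\mathbf b)|\le B\varepsilon. \tag{7}
$$

We work on this event.

**Pessimism.** Fix $\pi$ and $B$ with $e_v(B)<\infty$, and take $\mathbf b$ from the value profile. Lemma 5.1 and (7) show that $\mathbf b\in\mathrm{CR}^\pi(B)$ and that $\widehat F(\mathbf b)\le J(\pi)+e_v(B)+B\varepsilon$. Thus $\widehat J(\pi)\le J(\pi)$ for every $\pi\in\Pi$.

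**Accuracy.** Fix $B,Q\ge1$ and put $T=Qe_v(B)+Be_w(Q)+BQ\varepsilon$. If $T\ge1$, then $J(\pi)-\widehat J(\pi)\le H\le HT$.

Otherwise $B<1/\varepsilon$, so the power of two $B'\in[B,2B)$ is used in (4). For $\mathbf b\in\mathrm{CR}^\pi(B')$ and $\|q_h\|\le Q$, (3) and (7) give

$$
\big|\mathbb E[q_h\varsigma_h^\pi(\mathbf b)]\big|\le Q\big(2e_v(B)+6B'\varepsilon\big).
$$

Take $q_h$ from the weight profile. Lemma 5.2 and (7) yield

$$
J(\pi)-\widehat J(\pi)\le H\big(2Qe_v(B)+6B'Q\varepsilon+3B'e_w(Q)\big)+e_v(B)+2B'\varepsilon\le16HT.
$$

Take the infimum over $B,Q$. Finally, $J(\widehat\pi)\ge\widehat J(\widehat\pi)\ge\widehat J(\pi)$. ∎

## B Proof of Lemma 5.3

**Construction.** Fix $\sigma$. Let $s=(\xi,\eta,\eta')$ consist of independent uniform signs, with $\eta,\eta'\in\{\pm1\}^m$. Write $dw$ and $dz$ for the uniform law on $\{\pm1\}^m$.

Let $C_\eta$ be the law that copies $\eta_i$ in the coordinates $i\in I_\sigma$ and fills the others with independent uniform signs. For finite or infinite $m$,

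$$
\mathbb E_\eta[C_\eta(dw)]=dw,\qquad\mathbb E_\eta[\eta_i\,C_\eta(dw)]=w_i\,dw\quad(i\in I_\sigma). \tag{8}
$$

Given $s$, draw $w$, $z$ and $(a,y)\in\{\pm1\}^2$ independently from

$$
f(dw\mid s)=\tfrac12C_\eta(dw)+\Big(\tfrac12+\frac{\xi U(w)}\lambda-2\sigma D\!\!\sum_{(i,j)\in\mathcal E,\ j\in I_\sigma}\!\!p_ip_jw_i\eta'_j\Big)dw,
$$

$$
g(dz\mid s)=\tfrac12C_{\eta'}(dz)+\Big(\tfrac12+\frac{\xi U(z)}\lambda-2\sigma D\!\!\sum_{(i,j)\in\mathcal F,\ i\in I_\sigma}\!\!p_ip_j\eta_iz_j\Big)dz,
$$

$$
\Pr(a,y\mid s)=\tfrac14\Big(1+\frac{ay}{32}+\lambda\xi(a+y)\Big).
$$

Set $R=(1+y)/2$. We have $|U|/\lambda\le1/4$, $D\le64$ and $\sum_{i,j}p_ip_j\le2^{-10}$. So the brackets in $f$ and $g$ are at least $1/8$. The last display is positive because $\lambda\le1/4$. All three kernels have total mass one.

**Part (a).** Averaging $g$ over $(\eta,\eta')$ gives $(1+\xi U(z)/\lambda)\,dz$, which proves the claims about $z$. Next, $\Pr(a\mid s)=(1+a\lambda\xi)/2$ and

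$$
\mathbb E[y\mid s,a]=\frac{a/32+\lambda\xi}{1+a\lambda\xi}=\frac{\sigma\Delta a+\frac{31}{32}\lambda\xi}{1-\lambda^2}.
$$

This gives the stated formulas with $\rho_\sigma=31/(64(1-\lambda^2))$.

**Part (b).** For $i\notin I_\sigma$, the coordinate $w_i$ has mean zero under $C_\eta$. Hence

$$
\mathbb E\Big[\frac{\lambda w_i}{p_i}\,\Big|\,s\Big]=\xi-2\sigma\lambda D\sum_{l\in I_\sigma:\,(i,l)\in\mathcal E}p_l\eta'_l.
$$

The bound follows from $2\lambda\le1$. The argument for $z_j$ is symmetric.

**Part (c).** Write $f$ as the sum of three terms: $(1+\xi U(w)/\lambda)\,dw$, the centered term $\frac12(C_\eta(dw)-dw)$, and a term linear in $\eta'$. Decompose $g$ likewise. Average the product over the independent vectors $\eta$ and $\eta'$. Only the product of the first terms and the two products involving the same vector survive. By (8),

$$
\mathbb E_{\eta,\eta'}[f\otimes g]=\Big[\Big(1+\frac{\xi U(w)}\lambda\Big)\Big(1+\frac{\xi U(z)}\lambda\Big)-\sigma DT_\sigma\Big]dw\,dz,
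$$

where

$$
T_\sigma=\sum_{(i,j)\in\mathcal E,\ j\in I_\sigma}p_ip_jw_iz_j+\sum_{(i,j)\in\mathcal F,\ i\in I_\sigma}p_ip_jw_iz_j.
$$

Multiply by $4\Pr(a,y\mid s)$ and average over $\xi$. The density of $(z,w,a,y)$ with respect to the uniform law is

$$
P_\sigma=\Big(1+\frac{ay}{32}\Big)\Big(1+\frac{U(w)U(z)}{\lambda_\sigma^2}-\sigma DT_\sigma\Big)+(a+y)\big(U(w)+U(z)\big).
$$

In particular, $P_\sigma\ge\frac{31}{32}\big(1-\frac1{16}-\frac1{16}\big)-\frac18>0.7$.

Since $I_+$ and $I_-$ partition $[m]$, each pair in $\mathcal E\cup\mathcal F$ occurs exactly once in $T_++T_-$. Therefore

$$
P_+-P_-=\Big(1+\frac{ay}{32}\Big)D\big(U(w)U(z)-T_+-T_-\big)=\Big(1+\frac{ay}{32}\Big)D\sum_{(i,j)\notin\mathcal E\cup\mathcal F}p_ip_jw_iz_j.
$$

The functions $w_iz_j$ are orthonormal under the uniform law, and $(33/32)^2/0.7<2$. This proves (c). ∎

## C Proofs of the Lower Bounds

### C.1 The Hard Family

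Fix $m$, an integer $d\ge1$, and $t\ge0$ such that $\psi:=\min\{1,\Psi(t)\}>0$. Set $\Delta=2^{-22}\psi$, so that $D\le2^{-10}\psi$. Put $L_i=2^{i+8}=8/p_i$ and

$$
\mathcal E=\{(i,j)\in[m-2]^2:\ L_je_v(L_i)\ge\psi/3\},
$$
$$
\mathcal F=\{(i,j)\in[m-2]^2\setminus\mathcal E:\ L_ie_w(L_j)\ge\psi/3\}.
$$

If $(i,l)\in\mathcal E$, then $p_l\le24e_v(L_i)/\psi$. A sum of distinct powers of two is at most twice its largest term. The same reasoning applies to $\mathcal F$, so

$$
D\sum_{l:(i,l)\in\mathcal E}p_l\le e_v(L_i),\qquad D\sum_{l:(l,j)\in\mathcal F}p_l\le e_w(L_j). \tag{9}
$$

The POMDPs are indexed by signs $(\sigma_{h,\kappa})_{h\in[H],\kappa\in[d]}$. An episode begins with a uniform context $\kappa\in[d]$. Given $\kappa$, draw independent tuples $(s_h,z_h,w_h,A_h,R_h)$ from Lemma 5.3 with signs $\sigma_{h,\kappa}$, and an independent uniform $z_{H+1}$. Set

$$
S_h=(\kappa,s_h,z_{h+1}),\qquad O_h=(\kappa,w_h,z_{h+1}),\qquad O_0=(\kappa,z_1).
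$$

This is a POMDP of the form in Section 2. Its transition draws $s_{h+1}$ from its conditional law given $z_{h+1}$, together with a fresh uniform $z_{h+2}$. Actions do not affect states.

Let $\Pi_h$ consist of all maps from $\kappa$ to $\{\pm1\}$, viewed as reactive policies, and let $\Pi=\prod_h\Pi_h$. By Lemma 5.3(a), action $\sigma_{h,\kappa}$ is better than its opposite by at least $\Delta$ in every state. So $\pi_h^\star(\kappa)=\sigma_{h,\kappa}$, and every history-dependent policy satisfies

$$
\mathrm{SubOpt}(\pi)\ge\Delta\sum_{h=1}^H\Pr\nolimits_\pi(A_h\ne\sigma_{h,\kappa}). \tag{10}
$$

With $\theta$ ranging over all maps $[d]\times\{\pm1\}\to\{\pm1\}$, take

$$
\mathbb B_h=\Big\{\tfrac12\theta(\kappa,a)\chi:\ \chi\in\{1,U(z_{h+1}),w_{h,1},\dots,w_{h,m}\}\Big\},
$$
$$
\mathbb G_h=\Big\{\theta(\kappa,a)\chi:\ \chi\in\{1,z_{h,1},\dots,z_{h,m}\}\Big\}.
$$

All classes have size at most $4^d(m+2)$. A cube is the convex hull of its vertices, so $c(\kappa,a)\chi$ has norm at most $2\max|c|$ for $\mathbb B_h$ and at most $\max|c|$ for $\mathbb G_h$.

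### C.2 Verification of the Profiles

**Values.** By Lemma 5.3(a), every $\pi\in\Pi$ has

$$
v_h^\pi(a,S_h)=\mathbf 1\{a=\pi_h(\kappa)\}\big(c+c'U(z_{h+1})+\rho\lambda\xi_h\big).
$$

The coefficients depend on $(h,\kappa)$ and satisfy $c\in[0,H]$ and $c',\rho\in[0,1]$.

For $B<2^8H$ there is nothing to check. For $B\ge2^8H$, let $k\le m$ be the largest integer with $2^{k+6}\le B$, so that $k\ge2$. In each context choose $i\in\{k-1,k\}$ with $(-1)^i=\sigma_{h,\kappa}$. Define $b$ by replacing $\xi_h$ with $\lambda w_{h,i}/p_i$ in the formula for $v_h^\pi$. Then

$$
\|b\|\le2H+2+\tfrac18\big(p_{k-1}^{-1}+p_k^{-1}\big)\le2H+2^{k+5}\le B.
$$

If $k=m$, then $i$ occurs in no pair of $\mathcal E$, and the error is zero by Lemma 5.3(b). If $k<m$, then $B<2^{k+7}\le L_i$. Lemma 5.3(b) and (9) bound the error pointwise by $e_v(L_i)\le e_v(B)$.

**Weights.** Every policy has $\mu_h=1$, so the target is $2(1-a\lambda\xi_h)/(1-\lambda^2)$. For $Q\ge2^8$, choose $k$ and $j\in\{k-1,k\}$ as above, with $Q$ in place of $B$. Define $q$ by replacing $\xi_h$ with $\lambda z_{h,j}/p_j$, which is a function of $O_{h-1}$. Then

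$$
\|q\|\le\tfrac{32}{15}+\tfrac2{15}\big(p_{k-1}^{-1}+p_k^{-1}\big)\le2^{k+5}\le Q.
$$

Given $(\kappa,s_h)$, the vector $z_h$ is independent of $(A_h,z_{h+1})$. Also, $2\lambda/(1-\lambda^2)\le1$. As before, Lemma 5.3(b) and (9) bound the error by $e_w(Q)$.

Thus every policy in $\Pi$ has both profiles in every member of the family.

### C.3 Proof of Theorem 4.3

Take

$$
m=\lceil\log_4n\rceil+2,\qquad d=\lfloor\tfrac14\log_2N\rfloor,\qquad t=\sqrt{d/n}.
$$

The hypotheses give $1\le d\le n$, $4^d(m+2)\le N$ and $d\ge\frac19\log N$.

**The uncancelled pairs.** Let $\mathcal R=[m-2]^2\setminus(\mathcal E\cup\mathcal F)$, and suppose it is nonempty. Let $i_0$ be its smallest first coordinate, attained at $(i_0,j_1)$. Let $j_0$ be its smallest second coordinate, attained at $(i_1,j_0)$. Then

$$
L_{j_0}e_v(L_{i_0})\le L_{j_1}e_v(L_{i_0})<\psi/3,\qquad L_{i_0}e_w(L_{j_0})\le L_{i_1}e_w(L_{j_0})<\psi/3.
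$$

Evaluating (1) at $(L_{i_0},L_{j_0})$ forces $L_{i_0}L_{j_0}t\ge\psi/3$, that is, $p_{i_0}p_{j_0}\le192t/\psi$. Hence

$$
\sum_{(i,j)\in\mathcal R}p_i^2p_j^2\le\big(\tfrac43\big)^2p_{i_0}^2p_{j_0}^2\le2^{16}t^2/\psi^2.
$$

The final bound also holds if $\mathcal R$ is empty. Pairs with $\max\{i,j\}\ge m-1$ contribute at most $4^{-m}\le t^2$. Since $D\le2^{-10}\psi$, Lemma 5.3(c) gives

$$
\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le2^{-19}(2^{16}+1)\,t^2\le\frac d{4n}. \tag{11}
$$

**Testing.** We apply Assouad's method (Tsybakov, 2009). Consider two sign arrays that differ only at $(h,\kappa)$, and deploy $\widehat\pi$ in a fresh episode with context $\kappa$. Its action at step $h$ is a randomized function of the dataset and that episode's observations. Those observations have the same law as in a logged episode with context $\kappa$, because actions do not affect states.

Each logged episode has context $\kappa$ with probability $1/d$. By (11), the joint laws of these inputs under the two arrays have KL divergence at most

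$$
\Big(\frac nd+1\Big)\frac d{4n}\le\frac12.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The probability of the wrong action, averaged over the two arrays, is thus at least $1/4$.

Averaging (10) over all arrays gives expected suboptimality at least $H\Delta/4=2^{-24}H\psi$. Finally, $t\ge\frac13\sqrt{\log N/n}$ implies $\psi\ge\frac13\min\{1,\Psi(\sqrt{\log N/n})\}$. ∎

### C.4 Proof of Theorem 3.3(ii)

Use the family with $m=\infty$, $d=1$ and $t=0$. The bounds of Appendix C.2 hold in the uniform norms as well. Every pair lies in $\mathcal E\cup\mathcal F$, since otherwise $\Psi(0)<2\psi/3$. Lemma 5.3(c) gives $P_+=P_-$.

The POMDPs with all signs positive and with all signs negative therefore have the same data law. By Lemma 5.3(a), the values of the policy that always plays $+1$ differ by at least $H\Delta=2^{-22}H\psi$. ∎

### C.5 Proof of Proposition 4.5

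Apply Lemma 5.3 with $m=\infty$, $\Delta=2^{-6}$, $\mathcal E=\{(i,j):i\le j,\ i\ne2\}$, and $\mathcal F$ its complement. Then $P_+=P_-$.

In $M_\sigma$, the variables $O_0,S_1,O_1$ are constant. The first action selects a branch, which is visible from then on.

- Action $-1$ leads to an absorbing state that pays $1/2$ at step 3.
- Action $+1$ leads to the fully observed state $z$ at step 2. At step 3, the state $s$ is drawn given $z$, and the observation, behavior action and reward follow Lemma 5.3.

All other behavior actions are uniform and all other rewards are zero. The two data laws coincide. Let $\Pi$ consist of the two constant policies.

For any history-dependent policy, Lemma 5.3(a) gives

$$
J_{M_\sigma}(\pi)=\tfrac12+\sigma\gamma_\sigma r,\qquad\gamma_\sigma=\frac{\Delta}{2(1-\lambda_\sigma^2)},\qquad r=\mathbb E_\pi\big[\mathbf 1\{A_1=1\}A_3\big].
$$

The number $r$ is the same in both models. The best member of $\Pi$ always plays $\sigma$, so the two suboptimalities are $\gamma_+(1-r)$ and $\gamma_-r$. One of them is at least $\Delta/4=2^{-8}$.

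It remains to check the bridges. At observed states, $v_h^\pi$ is its own value bridge. For the constant policy $a_0$, take $q_1=2$. At later steps, $q_h=4\cdot\mathbf 1\{A_1=a_0\}$ is exact whenever the behavior on that branch is uniform. Only step 3 of the branch $+1$ is left, and there both targets are affine in $\xi$. We use Lemma 5.3(b).

- In $M_+$, the sensor $w_2$ reproduces $\xi$ exactly, which gives exact value bridges. For even $j$, the sensor $z_j$ has error at most $D\sum_{l>j}p_l=Dp_j$ at norm $O(1/p_j)$. This gives weight error $O(1/Q)$.
- In $M_-$, for odd $i$, the sensor $w_i$ has error at most $D\sum_{l\ge i}p_l=2Dp_i$ at norm $O(1/p_i)$. This gives value error $O(1/B)$. The best policy in $\Pi$ never enters the branch $+1$, so its weight bridges are exact. ∎

## D Proofs for Section 4.1

### D.1 Proof of Corollary 4.6

Write $B=x^{\alpha-1}$ and $Q=y^{\beta-1}$ with $x,y\in(0,1]$. Where it is finite, the expression in (1) equals

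$$
x^{\alpha-1}y^{\beta-1}(x+y+t).
$$

For $t\le1$, it is at least $r^{\alpha+\beta-1}$, where $r=\max\{x,y,t\}\le1$.

If $\alpha+\beta\le1$, this gives $\Psi(t)\ge1$, including at $t=0$. If $\alpha+\beta>1$, it gives $\Psi(t)\ge t^{\alpha+\beta-1}$. For small $t$, the choice $x=y=t$ is above the normalization thresholds and gives $\Psi(t)\le3t^{\alpha+\beta-1}$. Apply Corollary 4.4 and Theorem 3.3(ii). ∎

### D.2 Proof of Corollary 4.7

Kernel norms dominate uniform norms, so Theorem 4.2 applies once (7) holds. The four variables in Appendix A.3 are now linear functionals of

$$
\nu_h\otimes\phi_h,\qquad\pi_hR_h\,\nu_h,\qquad\pi_h\,\nu_h\otimes\sum_{a'}\phi_{h+1}(a',W_{h+1}),\qquad\sum_a\phi_1(a,W_1).
$$

These are at most $4HN$ Hilbert-valued variables of norm at most one. For each, the norm of the deviation of the empirical mean has expectation at most $n^{-1/2}$ and bounded differences $2/n$. McDiarmid's inequality and a union bound give (7) with the stated $\varepsilon$.

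Assume $C\ge1$ and $\varepsilon\le1$ without loss of generality. Inverting only the singular values $s_k\ge x$ gives a bridge of norm at most $Cx^{\alpha-1}$ and $L^2$ error at most $Cx^\alpha$. The $L^1$ error is larger by at most a factor $\sqrt{|\mathcal A|}$. This defines the value profile, and the weight profile follows in the same way. Taking both cutoffs equal to $\varepsilon$ gives $\Psi(\varepsilon)\le3\sqrt{|\mathcal A|}\,C^2\varepsilon^{\alpha+\beta-1}$. ∎

### D.3 Proof for Example 4.8

Averaging over the Laplace noise multiplies the $k$-th Fourier coefficient by $(1+k^2)^{-1}$. Thus $\bar b-\bar b''=b$, and $\bar b$ is continuously differentiable whenever $b$ is integrable.

**Nonexistence.** The weight target at step 1 is $1/\pi_1^b(a\mid\cdot)$, which has a kink. The value target at step $H$ is the mean reward multiplied by $\bar\pi_H(a\mid\cdot)$. For an action played with positive probability, the latter factor is positive and continuously differentiable. So the product also has a kink. Neither target can be the average of an integrable function.

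**Approximation.** Let $\mathcal C$ be the set of functions on the circle whose second distributional derivative is a finite measure. It is closed under sums, products, shifts and reciprocals of positive members. It contains the mean rewards, the behavior probabilities and all $\bar\pi_h(a\mid\cdot)$.

By induction on $h$, it contains all $v_h^\pi(a,\cdot)$, all state densities and all weight targets. Their supremum norms, and the total variations of their second derivatives, are bounded uniformly over policies.

Let $\mathcal J_K$ be a Jackson kernel: an even probability density that is a trigonometric polynomial of degree at most $K$, with second moment $O(K^{-2})$. For a target $v\in\mathcal C$, put $b=(v-v'')*\mathcal J_K$. This function has $O(K)$ Fourier coefficients, each $O(1)$, so its dictionary norm is $O(K)$. Moreover, $\bar b=v*\mathcal J_K$. The inequality

$$
\|v(\cdot+x)+v(\cdot-x)-2v\|_{L^1}\le x^2\|v''\|_{\mathrm{TV}}
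$$

gives $\|\bar b-v\|_{L^1}=O(K^{-2})$. Since the state densities are bounded, the value error is $O(K^{-2})$.

For weights, apply the same construction to $O_{h-1}+\vartheta(A_{h-1})=S_h+\zeta_{h-1}$, or to $O_0$ when $h=1$. Under the behavior policy, this noise is independent of $(S_h,A_h)$.

Use dictionaries of sines and cosines of frequency at most $n$, multiplied by action indicators. With $K\asymp\varepsilon^{-1/3}$, we obtain $\Psi(\varepsilon)=O(K^{-1}+K^2\varepsilon)=O(\varepsilon^{1/3})$. Theorem 4.2 completes the proof. ∎
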